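# WAVELET RATIO REGRESSION WITHOUT A DESIGN DENSITY: A WORST-CASE ERROR OF ORDER α(d − α) FOR CONTINUOUS COMPACTLY SUPPORTED WAVELETS

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent data and a suitable nonnegative kernel, the Watson-Nadaraya estimator is consistent for every distribution of the regressors. Its wavelet analogue is known to be consistent when the regressors have a regular density. This paper shows how far that assumption can be relaxed. Take any continuous compactly supported orthonormal scaling function, with tensor products in $R^d$. Let the data be identically distributed and uniformly mixing, with responses in $[-1,1]$, and clip the estimator to that interval. Over compactly supported designs of information dimension $\alpha$, the worst limiting mean squared error at the best resolution $m\ge0$ lies between two positive multiples of $\alpha(d-\alpha)$. The lower bound holds for independent data at every sample size, even if the resolution is chosen with knowledge of the regression function. Negative kernel values alone do not explain it: on the line, for the same kind of data, the estimator built from Meyer's wavelet and averaged over resolutions is consistent for every design.

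**Key Words:** Wavelet, Ratio Estimator, Universal Consistency, Information Dimension, Uniform Mixing.

## 1 Introduction

Suppose that $r(x)=E(Y\mid X=x)$ is to be estimated from observations $(X_i,Y_i)\in R^d\times R$. The law $\mu$ of $X$, called the design, is usually unknown. What must be assumed about it?

For the classical smoothers, nothing. With independent data, nearest neighbor estimators are consistent in $L^2(\mu)$ for every $\mu$ (Stone, 1977). So are Watson-Nadaraya estimators with suitable nonnegative kernels (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980) and partitioning estimators (Györfi et al., 2002). Schafgans and Zinde-Walsh (2026) give recent results on kernel regression with singular designs.

Antoniadis et al. (1994) studied the wavelet ratio estimator
$$\frac{\sum_{i=1}^n K(2^mx,2^mX_i)Y_i}{\sum_{i=1}^n K(2^mx,2^mX_i)},\tag{1}$$
where $K$ is the projection kernel of a multiresolution analysis and $m$ is the resolution. Xiong and Milliken (1996) proved its complete uniform convergence on compact sets for uniformly mixing data. They recommend it for the compact support and smoothness of its kernel. Their conditions (3) and (4) require bounded design densities that are equicontinuous and bounded away from zero near the set of interest. Monnier (2012) discusses the reliance of (1) on the design density and proposes another estimator, and Kohler (2008) adapts the basis itself to the design. For the Haar function, (1) is a partitioning estimator and needs no density.

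We show that for every continuous compactly supported scaling function the design conditions cannot simply be removed. This remains so if uniform convergence is weakened to convergence in $L^2(\mu)$, the estimator is clipped, and an oracle chooses $m\ge 0$. For bounded responses and compactly supported designs of information dimension $\alpha$, the worst error that remains has exact order $\alpha(d-\alpha)$.

That signed kernels can spoil universal consistency is an old warning; see Devroye et al. (1996, Chapter 10) for convolution kernels in classification. Here the kernel is any of the standard ones, a single design defeats all resolutions at all sample sizes, and the size of the failure is determined up to constants. We know of no earlier result of this kind. The construction starts from an extension of the fact that a continuous compactly supported orthonormal scaling function cannot be nonnegative (see Janssen, 1992; Walter and Shen, 1999). The upper bound borrows the method of averaging entropy over scales from Hochman and Shmerkin (2012) and Hochman (2014).

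Section 2 constructs measures on which the denominator of (1) has mean zero. Section 3 describes the data and the loss. The main results are stated and proved in Section 4, and Section 5 makes a comparison with Meyer's wavelet.

## 2 Scaling Functions and Traps

Throughout, $|x|$ is the maximum norm on $R^d$. The positive constants $c$ and $C$ may change from line to line. Unless stated otherwise they depend only on $d$ and the scaling function.

**Definition 2.1.** A continuous function $\varphi:R\to R$ is *admissible* if it vanishes outside $[0,L]$ for some integer $L$, its integer translates are orthonormal, and $\sum_k\varphi(x-k)=1$ for all $x$.

Up to sign and an integer shift, every real continuous compactly supported orthonormal scaling function is admissible. This includes the functions $\varphi_N$, $N\ge2$, of Daubechies (1988). Put
$$K(x,y)=\prod_{l=1}^d\sum_{k\in Z}\varphi(x_l-k)\varphi(y_l-k),\qquad K_m(x,y)=K(2^mx,2^my).$$
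Let $\Lambda=\sup|K|$ and $e_0=\min_x\sum_k\varphi(x-k)^2>0$. The kernel $K$ is uniformly continuous and vanishes for $|x-y|\ge L$. It also satisfies
$$K(x+k,y+k)=K(x,y)\ \ (k\in Z^d),\qquad \int K(x,y)\,dy=1,\qquad K(x,x)\ge e_0^d.$$

**Theorem 2.1.** If $\varphi$ is admissible, every nontrivial finite linear combination of its integer translates takes both signs.

*Proof:* There is an $x$ for which at least two of the numbers $\varphi(x+j)$, $j\in Z$, are nonzero. Otherwise $\varphi$ would take only the values 0 and 1, which is impossible for a nonzero continuous function of compact support. Let $j_-<j_+$ be the extreme indices with $\varphi(x+j)\neq0$.

Let $g=\sum_{k=k_-}^{k_+}g_k\varphi(\cdot-k)$ with $g_{k_-}g_{k_+}\ne0$. Then
$$g(x+j_-+k_-)=g_{k_-}\varphi(x+j_-)\ne0,\qquad g(x+j_++k_+)=g_{k_+}\varphi(x+j_+)\ne0.$$
These two arguments differ by an integer $l>k_+-k_-$. Orthonormality gives $\int g(y)g(y+l)\,dy=0$. If $g$ had one sign, the integrand would be continuous, nonnegative and somewhere positive, a contradiction. ∎

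Fix an integer $A$ with $2^A\ge2L$, and let $I=[L-1,L]$. The next lemma gives a probability measure whose wavelet projection vanishes on $I$, although $I$ has positive mass. The fine structure of the measure can be prescribed freely, which will let us repeat the construction at other scales.

**Lemma 2.1.** Let $d=1$. There are an integer $b\ge A$, a number $p_*>0$, and a map $\eta\mapsto\mathbf p(\eta)$ from probability measures on $[0,1]$ to probability vectors on $\{0,\dots,2^b-1\}$, with the following properties. The map is weakly continuous, and all entries of $\mathbf p(\eta)$ are at least $p_*$. If $J\sim\mathbf p(\eta)$ and $t\sim\eta$ are independent, then the law $\tau_\eta$ of $2^{A-b}(J+t)$ satisfies, for all $x\in I$,
$$\int K(x,y)\,\tau_\eta(dy)=0,\qquad \int K(x,y)^2\,\tau_\eta(dy)\ge \frac{p_*e_0^2}{4},\qquad \tau_\eta(I)\ge p_*.\tag{2}$$

*Proof:* Let $\Phi(y)=(\varphi(y-k))_{k=0}^{L-1}$, which vanishes outside $(0,2^A)$. For $x\in I$ and all $y$,
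$$K(x,y)=\Phi(x)\cdot\Phi(y).\tag{3}$$
By Theorem 2.1 and compactness, there is a $\kappa>0$ such that $\max_y v\cdot\Phi(y)\ge2\kappa$ for every Euclidean unit vector $v\in R^L$. Choose $b\ge A$ so that $|y-y'|\le2^{A-b}$ implies both $\|\Phi(y)-\Phi(y')\|\le\kappa$ and $\sup_x|K(x,y)-K(x,y')|\le e_0/2$. Define
$$\Phi_j=\int\Phi\big(2^{A-b}(j+t)\big)\,\eta(dt),\qquad Z(v)=\sum_{j=0}^{2^b-1}e^{v\cdot\Phi_j}.$$
Then $\max_jv\cdot\Phi_j\ge\kappa\|v\|$ for all $v$. Hence the $\Phi_j$ span $R^L$, the function $Z$ is strictly convex, and $Z(v)\ge e^{\kappa\|v\|}$.

Since $Z(0)=2^b$, the function $Z$ has a unique minimizer $v$, and $\|v\|\le b\ln2/\kappa$. Uniqueness and this bound show that $v$ depends continuously on $\eta$. Put $\mathbf p_j(\eta)=e^{v\cdot\Phi_j}/Z(v)$. These numbers have a positive lower bound $p_*$ independent of $\eta$.

The equation $\nabla Z(v)=0$ says that $\int\Phi\,d\tau_\eta=0$. With (3), this gives the first part of (2). Each of the closed intervals $2^{A-b}[j,j+1]$ has mass at least $p_*$. One of them contains $x$, and on it $K(x,\cdot)\ge e_0/2$. One of them is contained in $I$. This gives the other two parts. ∎

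**Definition 2.2.** A cube $F=2^{-m}(k+[0,2^A]^d)$, with $k\in Z^d$ and $\mu(F)>0$, is a *trap at level $m$* if the conditional law of $2^mX-k$ given $X\in F$ is $\tau_\eta^{\otimes d}$ for some $\eta$.

## 3 Mixing, Dimension and the Loss

Let $\mathcal D_m$ be the partition of $R^d$ into the cubes $2^{-m}(k+[0,1)^d)$, and let $Q_m(x)$ be the cube containing $x$. Entropies are taken to base 2.

**Definition 3.1** (Rényi, 1959). A compactly supported design $\mu$ has *information dimension* $\alpha$ if $H_m/m\to\alpha$, where $H_m=-\sum_{Q\in\mathcal D_m}\mu(Q)\log_2\mu(Q)$.

**Definition 3.2.** The data are *uniformly mixing* if $\lambda_k\to0$. Here $\lambda_k$ is the supremum of $|P(F'\mid F)-P(F')|$ over all $j$, all events $F$ of positive probability determined by the observations up to time $j$, and all events $F'$ determined by those from time $j+k$ on.

We always have $|Y_i|\le1$, and we take $|r|\le 1$. Let $\hat r_n^m(x)$ be (1) clipped to $[-1,1]$, with value 0 when the denominator is zero. Clipping can only reduce the error, so the lower bounds below apply to (1) as well. The loss is
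$$R_n(m)=\int e(x)\,\mu(dx),\qquad e(x)=\big(\hat r_n^m(x)-r(x)\big)^2\in[0,4].$$

Two variance bounds are needed. The first comes from a standard doubling argument.

**Lemma 3.1.** For uniformly mixing data and bounded measurable $g$, the standard deviation of $n^{-1}\sum_{i\le n}g(X_i,Y_i)$ is at most $C\|g\|_\infty n^{-2/5}$, where $C$ depends only on $(\lambda_k)$.

*Proof:* Center the summands and scale them to be bounded by 1. Let $\sigma_n$ be the supremum of the $L^2$ norms of sums of $n$ consecutive terms. Variables separated by a time gap $k$ have correlation at most $2\lambda_k^{1/2}$ in absolute value (Ibragimov, 1962). Choose $k$ so that this is at most $1/8$.

Moving the second half of a sum of $2n$ terms forward by $k$ places changes the sum by at most $2k$. Therefore $\max(\sigma_{2n},\sigma_{2n+1})\le\frac32\sigma_n+2k+1$. Iteration gives $\sigma_n\le Cn^{\log_2(3/2)}\le Cn^{3/5}$. ∎

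**Lemma 3.2.** For i.i.d. data and admissible $\varphi$, and for all $n$ and $m$,
$$\operatorname{Var}R_n(m)\le C\rho_m,\qquad \rho_m=\max_{Q\in\mathcal D_m}\mu(Q).$$

*Proof:* The variable $e(x)$ depends only on the observations with $X_i$ in the window
$$B_m(x)=\{y:|y-x|\le L2^{-m}\}.$$
Suppose that $B_m(x)$ and $B_m(x')$ are disjoint, and let $q\le C\rho_m$ be the mass of their union.

The Binomial$(n,q)$ and Poisson$(nq)$ laws are within total variation distance $q$ (Barbour and Hall, 1984). Given their number, the observations in the union are i.i.d. They therefore form a point process within distance $q$ of a Poisson process. The restrictions of a Poisson process to the two windows are independent, so $|\operatorname{Cov}(e(x),e(x'))|\le Cq$.

The pairs $(x,x')$ whose windows meet have $\mu\times\mu$ measure at most $C\rho_m$. Integrating the covariance proves the lemma. ∎

## 4 The Limits of Consistency

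This section first lists the conditions and states the results. A series of lemmas follows, and the theorems are then deduced. The conditions are these.

**(C1)** The pairs $(X_i,Y_i)$ are identically distributed and uniformly mixing, and $|Y_i|\le1$.

**(C2)** The $X_i$ are i.i.d. and $Y_i=r(X_i)+\varepsilon_i$. The function $r$ is measurable with $1/4\le r\le1/2$. The $\varepsilon_i$ are i.i.d., independent of the regressors, and equal to $\pm1/2$ with equal probabilities.

**(C3)** The integers $M_n$ tend to infinity and $2^{M_nd}\le n^{1/3}$ for large $n$.

Condition (C2) is a special case of (C1). It allows $r$ to be arbitrarily smooth, or even constant.

**Theorem 4.1.** Let $\varphi$ be admissible. There is a $c=c(\varphi,d)>0$ with the following property. For every $\alpha\in(0,d)$ and $\epsilon>0$ there is a compactly supported design $\mu$ of information dimension $\alpha$ such that, under (C2), for every $r$ allowed there and every $n\ge1$,
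$$P\Big(\inf_{m\ge0}R_n(m)\ge c\,\alpha(d-\alpha)\Big)\ge1-\epsilon.$$

The infimum is inside the probability, so the bound covers cross validation and every other rule for choosing $m\ge0$.

**Theorem 4.2.** Let $\varphi$ be admissible, and let $\mu$ be compactly supported with information dimension $\alpha\in[0,d]$. Under (C1) and (C3),
$$\limsup_{n\to\infty}\frac1{M_n}\sum_{m=1}^{M_n}ER_n(m)\le C\,\alpha(d-\alpha),\qquad C=C(\varphi,d).$$

Thus a resolution drawn uniformly from $\{1,\dots,M_n\}$ attains this bound with no knowledge of $\mu$ or $r$. By convexity, so does the average
$$\bar r_n=\frac1{M_n}\sum_{m=1}^{M_n}\hat r_n^m.$$
The two theorems together give the following.

**Corollary 4.1.** Let $\varphi$ be admissible. Let $\mathcal R(\alpha)$ be the supremum of $\limsup_nE\inf_{m\ge0}R_n(m)$ over all sequences satisfying (C1) whose design is compactly supported with information dimension $\alpha$. Then
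$$c\,\alpha(d-\alpha)\le\mathcal R(\alpha)\le C\,\alpha(d-\alpha),\qquad0\le\alpha\le d.$$

At the endpoints $\alpha=0$ and $\alpha=d$, the average $\bar r_n$ is consistent. It cannot be replaced there by the estimator at a resolution $m_n\to\infty$ fixed in advance.

**Theorem 4.3.** Let $\varphi$ be admissible, let $\alpha\in\{0,d\}$, and let $m_n\to\infty$ be nonrandom. There is a compactly supported design of information dimension $\alpha$ for which, under (C2), $\limsup_nER_n(m_n)\ge c(\varphi,d)>0$.

The first lemma is the source of both lower bounds.

**Lemma 4.1.** Assume (C2), and let $F$ be a trap at level $m$. Then $E\int_Fe\,d\mu\ge c\,\mu(F)$ for every $n$.

*Proof:* Write $F=2^{-m}(k+[0,2^A]^d)$ and $q=\mu(F)$. By (2), the subcube $2^{-m}(k+I^d)$ has mass at least $p_*^dq$. It suffices to show that $Ee(x)\ge c$ for $x$ in this subcube.

Put $w_i=K_m(x,X_i)$, $D=\sum_iw_i$ and $V=\sum_iw_i^2$. By (3), $w_i=0$ unless $X_i\in F$. By (2),
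$$Ew_i=0,\qquad Ew_i^2\ge c_0q,\qquad c_0=(p_*e_0^2/4)^d.$$
Let $c_1=\{8(1+\Lambda^2/c_0)\}^{-1}$ and $\Gamma=(2/c_1)^{1/2}$. We claim that
$$P(D^2\le\Gamma^2V)\ge c_1.\tag{4}$$

If $nq\le1$, then with probability at least $2/3$ at most two observations fall in $F$. In that case $D^2\le2V$, so (4) holds.

If $nq>1$, then $v=EV\ge c_0$ and $EV^2\le v^2+\Lambda^2v$. The Paley-Zygmund inequality gives $P(V\ge v/2)\ge2c_1$. Since $ED^2=v$, we also have $P(D^2>v/c_1)\le c_1$. This proves (4).

Now condition on regressors for which $D^2\le\Gamma^2V$. If $D=0$, then $e(x)=r(x)^2\ge1/16$. Otherwise the error before clipping is a constant plus $\zeta=\sum_iw_i\varepsilon_i/D$. Conditionally, $\zeta$ is symmetric, with
$$E\zeta^2\ge\frac1{4\Gamma^2},\qquad E\zeta^4\le3(E\zeta^2)^2.$$
The Paley-Zygmund inequality gives $P(|\zeta|\ge1/(4\Gamma))\ge3/16$. By symmetry, the absolute error before clipping is at least $1/(4\Gamma)$ with probability at least $3/32$. The same holds after clipping, because $r(x)$ is at distance at least $1/2$ from $\pm1$. Together with (4), this gives $Ee(x)\ge c$. ∎

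For the upper bound, define the mean denominator and the set where it is small:
$$D_m(x)=\int K_m(x,y)\,\mu(dy),\qquad S_m(\theta)=\{x:|D_m(x)|<\theta\,\mu(Q_m(x))\}.$$
Also put
$$\beta(\theta)=\limsup_{M\to\infty}\frac1M\sum_{m=1}^M\mu(S_m(\theta)),$$
$$w(u)=(1+|u|)^{-d-1},\qquad W_m(x)=\int w(2^m(x-y))\,\mu(dy).$$

The next lemma does not need compact support. Its proof uses the covering argument familiar from distribution-free kernel regression (Györfi et al., 2002).

**Lemma 4.2.** Let $K$ be any continuous kernel with $|K(x,y)|\le Cw(x-y)$, and let $\mu$ be any design. Under (C1) and (C3), for every $\theta>0$,
$$\limsup_{n\to\infty}\frac1{M_n}\sum_{m=1}^{M_n}ER_n(m)\le4\beta(\theta).$$

*Proof:* Write $q(x)=\mu(Q_m(x))$, which is positive $\mu$-almost everywhere. For every $y$,
$$\int\frac{w(2^m(x-y))}{q(x)}\,\mu(dx)\le\sum_{Q\in\mathcal D_m}\sup_{x\in Q}w(2^m(x-y))\le C.\tag{5}$$
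If the integral is restricted to $|x-y|>\epsilon$, the same estimate shows that it tends to zero as $m\to\infty$, uniformly in $y$.

Fix $U>1$ and let $\Omega_m=\{x:W_m(x)\le Uq(x)\}$. By (5), Fubini's theorem and Markov's inequality, $\mu(\Omega_m^c)\le C/U$. Consider the measure
$$\Pi_m(dx,dy)=1_{\Omega_m}(x)\,\frac{w(2^m(x-y))}{q(x)}\,\mu(dx)\mu(dy).$$
Its marginals are at most $U\mu$ and $C\mu$, and $\Pi_m(|x-y|>\epsilon)\to0$ for every $\epsilon>0$. It follows that
$$\delta_m:=\int|r(y)-r(x)|\,\Pi_m(dx,dy)\to0.$$
Indeed, this is immediate for bounded uniformly continuous $r$. Such functions are dense in $L^1(\mu)$, and the bounds on the marginals give the general case.

Now let
$$\hat D=\frac1n\sum_iK_m(x,X_i),\qquad \hat N=\frac1n\sum_iK_m(x,X_i)(Y_i-r(x)).$$
Suppose that $x\notin S_m(\theta)$. On the event $|\hat D-D_m(x)|\le\theta q(x)/2$, the absolute error is at most $2|\hat N|/(\theta q(x))$. It is always at most 2. Markov's inequality and Lemma 3.1 therefore give
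$$Ee(x)\le\frac{C'}{q(x)}\Big(n^{-2/5}+\int w(2^m(x-y))|r(y)-r(x)|\,\mu(dy)\Big),$$
where $C'$ also depends on $\theta$ and $(\lambda_k)$.

Let $G$ be a finite union of cubes of $\mathcal D_0$, of volume $|G|$. Then $\int_Gq^{-1}d\mu\le|G|2^{md}$. Integrate the last bound over $(G\cap\Omega_m)\setminus S_m(\theta)$ and use $e\le4$ elsewhere. This gives
$$ER_n(m)\le4\mu(S_m(\theta))+4\mu(G^c)+\frac CU+C'\delta_m+C'|G|2^{md}n^{-2/5}.$$
Average over $m\le M_n$ and let $n\to\infty$. The last two terms vanish, by $\delta_m\to0$ and (C3). Finally let $U\to\infty$ and $G\uparrow R^d$. ∎

The denominator cannot be small where the design looks uniform, nor where it looks like a single atom. Entropy limits how often it can look like neither.

**Lemma 4.3.** Let $\varphi$ be admissible. There is a $\theta=\theta(\varphi,d)>0$ such that $\beta(\theta)\le C\min(\alpha,d-\alpha)$ for every compactly supported design of information dimension $\alpha$.

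*Proof:* For $t\in\{0,1/3\}^d$, let $\mathcal D_m^t$ be the translate of $\mathcal D_m$ by $t$, and let $H_m^t$ be its entropy. For fixed $t$ these partitions are nested. Each cube of $\mathcal D_m^t$ meets at most $2^d$ cubes of $\mathcal D_m$, and conversely, so $|H_m^t-H_m|\le d$.

For $l\ge0$, the lattices $2^{-l}Z$ and $1/3+2^{-l}Z$ are at distance $2^{-l}/3$. Fix an integer $a$ with $2^a>6L$. Then, for $m\ge a$, every window $B_m(x)$ lies in a cube $Q\in\mathcal D_{m-a}^t$ for some $t$.

Let $\theta=\frac13\min(2^{-ad},e_0^d)$. Choose an integer $h\ge0$ so that, for every $x$, the function $K(x,\cdot)$ oscillates by at most $\theta$ on cubes of side $2^{-h}$.

Take $x\in S_m(\theta)$ and a cube $Q$ as above. Since $Q_m(x)\subset Q$, we have $D_m(x)<\theta\mu(Q)$ and $\mu(Q)>0$. Divide $Q$ into its $2^{(a+h)d}$ subcubes in $\mathcal D_{m+h}^t$. Let $\pi$ be the vector of their conditional probabilities and $\pi^0$ the uniform vector. Let $\pi(x)$ be the entry for the subcube containing $x$.

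The Lebesgue average of $K_m(x,\cdot)$ over $Q$ is $2^{-ad}$. Hence
$$\theta>\frac{D_m(x)}{\mu(Q)}\ge2^{-ad}-\theta-\Lambda\|\pi-\pi^0\|_1.$$
On the subcube containing $x$ we have $K_m(x,\cdot)\ge e_0^d-\theta$. Hence also
$$\theta>\frac{D_m(x)}{\mu(Q)}\ge e_0^d-\theta-2\Lambda(1-\pi(x)).$$
Thus $\|\pi-\pi^0\|_1>\theta/\Lambda$ and $1-\pi(x)>\theta/(2\Lambda)$. Applying Pinsker's inequality to the first of these, we obtain
$$(a+h)d-H(\pi)\ge c\qquad\text{and}\qquad-\log_2\pi(x)\ge c.\tag{6}$$

For fixed $t$, regard the two left sides in (6) as functions of $x$, defined using the cube of $\mathcal D_{m-a}^t$ that contains $x$. Both are nonnegative. Their $\mu$-integrals are $(a+h)d-\Delta_m^t$ and $\Delta_m^t$, where $\Delta_m^t=H_{m+h}^t-H_{m-a}^t$. Every $x\in S_m(\theta)$ satisfies (6) for some $t$, so
$$\mu(S_m(\theta))\le C\sum_t\big((a+h)d-\Delta_m^t\big),\qquad \mu(S_m(\theta))\le C\sum_t\Delta_m^t.$$
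By telescoping, $M^{-1}\sum_{m=a}^M\Delta_m^t\to(a+h)\alpha$. Averaging the two inequalities over $m$ finishes the proof. ∎

**Proof of Theorem 4.1.** Let $s=\alpha/d$ and $\ell=\lceil b/\min(s,1-s)\rceil$, with $b$ from Lemma 2.1. Then
$$b\le s\ell\le\ell-b,\qquad \frac1\ell\ge\frac{\alpha(d-\alpha)}{2bd^2}.\tag{7}$$

*Step 1: a self-similar trap.* Let $p$ be a probability vector on $\{0,\dots,2^b-1\}$. Its entropy $H(p)$ lies in $[0,b]$. By (7), there is a unique $\vartheta(p)\in[0,1/2]$ whose binary entropy is $(s\ell-H(p))/(\ell-b)$. It depends continuously on $p$.

Form a random number $\xi\in[0,1]$ from independent groups of $\ell$ binary digits. In each group, the first $b$ digits represent an integer with law $p$. The other $\ell-b$ digits are Bernoulli$(\vartheta(p))$, independent of each other and of that integer. Each group has entropy $s\ell$.

Write $\xi=2^{-b}(J+\xi')$, where $J$ is given by the first $b$ digits and $\xi'$ by the remaining ones. The law $\eta_p$ of $\xi'$ is weakly continuous in $p$. By Brouwer's theorem there is a $p$ with
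$$p=\mathbf p(\eta_p).$$
Fix this $p$. Then $2^A\xi$ has law $\tau_{\eta_p}$. Every entry of $p$ is at most $1-p_*$, so $\xi$ has no atoms, and boundaries of cubes may be ignored below. For every integer $u\ge0$, the fractional part of $2^{u\ell}\xi$ has the law of $\xi$ and is independent of the integer part.

*Step 2: the design.* Let $T$ be a large integer. Choose $\ell T$ disjoint cubes with integer vertices, $T$ of them of side $2^{A+j}$ for each $j=0,\dots,\ell-1$. Give each cube mass $1/(\ell T)$. In a cube with lowest vertex $z$ and side $2^{A+j}$, distribute this mass according to the law of
$$z+2^{A+j}(\xi_1,\dots,\xi_d),$$
where the $\xi_l$ are independent copies of $\xi$. This defines $\mu$.

The entropy of the first $m$ digits of $\xi$ is $sm+O(1)$. Hence $H_m=\alpha m+O(1)$, and $\mu$ has information dimension $\alpha$. For $m\ge0$, a cube of $\mathcal D_m$ of positive mass lies in one of the chosen cubes and fixes at least $\lfloor m/\ell\rfloor$ groups of digits of $\xi_1$. Therefore
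$$\rho_m\le\frac{(1-p_*)^{\lfloor m/\ell\rfloor}}{\ell T},\qquad\sum_{m\ge0}\rho_m\le\frac1{p_*T}.\tag{8}$$

*Step 3: all resolutions fail.* Given $m\ge0$, choose $j\in\{0,\dots,\ell-1\}$ so that $m+j$ is a multiple of $\ell$. By the last sentence of Step 1, each chosen cube of side $2^{A+j}$ is, up to a null set, a union of nonoverlapping traps at level $m$. These cubes have total mass $1/\ell$. Lemma 4.1 gives
$$ER_n(m)\ge c_2/\ell$$
for all $n$, $m$ and $r$, with $c_2=c_2(\varphi,d)>0$. By Chebyshev's inequality, Lemma 3.2 and (8),
$$P\Big(\inf_{m\ge0}R_n(m)<\frac{c_2}{2\ell}\Big)\le C\ell^2\sum_{m\ge0}\rho_m\le\frac{C\ell^2}{p_*T}.$$
Choose $T$ so that the right side is at most $\epsilon$. The theorem now follows from (7). ∎

*Remark:* Adding a ridge to the denominator, or thresholding it, does not help. Take $r\equiv1/2$. In the notation of Lemma 4.1, replace (1) by $\psi\sum_iw_iY_i$, where $\psi=\psi_{n,m}(D)$ is any measurable real function of $D$. The error before clipping is
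$$\frac{\psi D-1}{2}+\psi\sum_iw_i\varepsilon_i.$$
On the event in (4), either $|\psi D|\le1/2$ or $\psi^2V\ge1/(4\Gamma^2)$. In the first case the absolute error is at least $1/4$ with conditional probability at least $1/2$, by symmetry. In the second case the Paley-Zygmund argument applies as before. Lemma 3.2 is unchanged, so for this $r$ Theorem 4.1 holds for all such estimators.

**Proof of Theorem 4.2.** Combine Lemmas 4.2 and 4.3, and use $\min(\alpha,d-\alpha)\le2\alpha(d-\alpha)/d$. ∎

**Proof of Theorem 4.3.** Choose positive values $u_1<u_2<\cdots$ of the sequence $(m_n)$ with $u_{k+1}\ge2u_k+b$. Form $\xi$ so that its digits in places $u_k+1,\dots,u_k+b$ represent an integer with law $p^{(k)}$. Let every other digit be a fair bit if $\alpha=d$, and zero if $\alpha=0$. All these choices are independent.

Let $\eta_k$ be the law of the number formed by the digits after place $u_k+b$. The map $(p^{(k)})_k\mapsto(\mathbf p(\eta_k))_k$ is a continuous map of a countable product of simplices into itself. By the Schauder-Tychonoff theorem it has a fixed point, which we use. As before, $\xi$ has no atoms.

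Let $\mu$ be the law of $2^A(\xi_1,\dots,\xi_d)$, with independent copies of $\xi$. Only $O(\log m)$ of the first $m$ digits belong to the special groups, so $\mu$ has information dimension $\alpha$. At each level $u_k$, nonoverlapping traps carry all the mass of $\mu$. Lemma 4.1 gives $ER_n(u_k)\ge c$ for all $n$ and $k$. Since $m_n$ is one of the $u_k$ for infinitely many $n$, the theorem follows. ∎

## 5 Comparison with Meyer's Wavelet

One might expect Theorem 4.1 to hold for every kernel with negative values. It does not. Let $d=1$, and let $\varphi$ be a real orthonormal scaling function of Meyer (1990). Its Fourier transform is infinitely differentiable, equals 1 on $[-2\pi/3,2\pi/3]$, and vanishes outside $[-4\pi/3,4\pi/3]$. Define $K$, $e_0$ and the estimators by the same formulas as before. This kernel reproduces quadratic polynomials, so $\int K(x,y)(y-x)^2dy=0$ and $K$ takes negative values.

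**Theorem 5.1.** For Meyer's scaling function and every design $\mu$ on $R$, conditions (C1) and (C3) imply
$$\frac1{M_n}\sum_{m=1}^{M_n}ER_n(m)\to0,\qquad\text{and hence}\qquad E\int(\bar r_n-r)^2d\mu\to0.$$

We first record some properties of the kernel. The function $\varphi$ is entire, and both $\varphi$ and $\varphi'$ decay faster than any power in each horizontal strip. Thus $K(z,y)$ is entire in $z$, and in each strip it is bounded by a multiple of $(1+|z-y|)^{-3}$. For real arguments $K$ is Lipschitz. Poisson summation gives $\sum_k\varphi(x-k)=1$, so $e_0>0$.

Here $w(y)=(1+|y|)^{-2}$. For $U>1$, let $\mathcal N_U$ be the set of positive measures $\nu$ on $R$ with $\nu[0,1]\ge1$ and $\int w\,d\nu\le U$. Put $g_\nu(z)=\int K(z,y)\,\nu(dy)$.

**Lemma 5.1.** For each $U>1$ there is an integer $N_U$ with the following property. For every integer $B\ge1$ there is a $\theta>0$ such that, for all $\nu\in\mathcal N_U$, the set $\{x\in[0,1):|g_\nu(x)|<\theta\}$ meets at most $N_U$ intervals of $\mathcal D_B$.

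*Proof:* The set $\mathcal N_U$ is compact for vague convergence. The functions $g_\nu$ are entire and locally uniformly bounded. Since $K(z,\cdot)/w$ vanishes at infinity, vague convergence in $\mathcal N_U$ implies pointwise convergence of the $g_\nu$. By Montel's theorem the convergence is locally uniform. So the $g_\nu$ form a compact family.

No member of the family is identically zero. To see this, take a Schwartz function $f$ whose Fourier transform is nonzero, even, nonnegative and supported in $[-1/2,1/2]$. Then $f$ is real and is positive on $[0,1]$. The transform of $f^2$ is supported in $[-1,1]$, so $f^2$ lies in the closed span of the translates of $\varphi$. Therefore $\int K(x,y)f(x)^2dx=f(y)^2$, and Fubini's theorem gives
$$\int g_\nu(x)f(x)^2dx=\int f^2d\nu>0.$$

By Rouché's theorem and compactness, the number of zeros of $g_\nu$ in $[0,1]$ is bounded by some $N$. Take $N_U=2N$. If no $\theta$ worked for some $B$, a limit of members of the family would vanish somewhere in the closure of each of $2N+1$ intervals of $\mathcal D_B$ in $[0,1)$. A point lies in at most two such closures, so this is impossible. ∎

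**Proof of Theorem 5.1.** By Lemma 4.2, it suffices to show that $\inf_{\theta>0}\beta(\theta)=0$.

The Lipschitz and decay bounds give, for real $x$ and $u$,
$$|K(x,x+u)-K(x,x)w(u)|\le C\min(|u|,1)\,w(u)\le3C\big(w(u)-w(2u)\big).$$
After rescaling and integrating, this becomes
$$D_m(x)\ge e_0W_m(x)-C\big(W_m(x)-W_{m+1}(x)\big).$$
Also $W_m(x)\ge\mu(Q_m(x))/4$, and $W_m(x)$ is nonincreasing in $m$. Hence there is a $\delta=\delta(\varphi)\in(0,1)$ such that, whenever $\theta\le e_0/8$,
$$x\in S_m(\theta)\quad\Longrightarrow\quad W_{m+1}(x)\le(1-\delta)W_m(x).\tag{9}$$

Fix $U$ and $B$, and take $\theta\le e_0/8$ as in Lemma 5.1. For an interval $Q=2^{-m}[k,k+1)$ of positive mass, let $\nu_Q$ be the image of $\mu/\mu(Q)$ under $y\mapsto2^my-k$. For $x\in Q$,
$$D_m(x)=\mu(Q)\,g_{\nu_Q}(2^mx-k),\qquad W_m(x)\le4\mu(Q)\int w\,d\nu_Q.$$
Moreover,
$$\sum_Q\mu(Q)\int w\,d\nu_Q\le\int\sum_kw(2^my-k)\,\mu(dy)\le C.$$
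So the intervals with $\nu_Q\notin\mathcal N_U$ have total mass at most $C/U$.

Let $S_m'$ be the set of $x\in S_m(\theta)$ for which $\nu_{Q_m(x)}\in\mathcal N_U$ and $\mu(Q_{m+B}(x))\ge\mu(Q_m(x))/B$. By Lemma 5.1,
$$\mu(S_m(\theta)\setminus S_m')\le\frac CU+\frac{N_U}B.\tag{10}$$
For $x\in S_m'$ we have
$$W_{m+B}(x)\ge\frac{\mu(Q_m(x))}{4B}\ge\frac{W_m(x)}{16UB}.$$
By (9), such an $x$ belongs to $S_l(\theta)$ for at most $\delta^{-1}\ln(16UB)$ of the indices $l=m,\dots,m+B-1$.

For fixed $x$, cover the set $\{1\le m\le M:x\in S_m'\}$ from left to right by disjoint blocks of $B$ consecutive integers, each starting at a member of the set. At most $M/B+1$ blocks are needed. The set therefore has at most $(M/B+1)\delta^{-1}\ln(16UB)$ members. Integrating over $x$ and using (10), we get
$$\beta(\theta)\le\frac CU+\frac{N_U}B+\frac{\ln(16UB)}{\delta B}.$$
Taking first $U$ and then $B$ large makes the right side as small as we wish. ∎

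## 6 Conclusions

The consistency theorem of Xiong and Milliken has no distribution-free version for the wavelets they recommend. Continuity, compact support and orthogonality together allow the mean denominator to vanish on a whole interval that carries data. There the denominator is no larger than the noise in the numerator, however many observations are taken. A finite mixture of self-similar designs makes this happen at every resolution. For bounded responses and compactly supported designs of information dimension $\alpha$, the worst remaining error has order $\alpha(d-\alpha)$. With Meyer's wavelet on the line, the mean denominator has only isolated zeros, and averaging over resolutions restores consistency for every design.

The constants in Corollary 4.1 are not matched. The lower bound concerns one resolution used at all points, as in (1). It makes no claim about resolutions that vary with $x$ or about wavelet least squares estimators.
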